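# Quotient TreeShap: Exact Shapley Interactions in Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley values explain a tree's prediction one feature at a time. Shapley interactions also explain what features do together, but they cost more. For a tree with $L$ leaves and at most $d$ distinct features on a path, the best published bound for exact interactions of order $s$ is $O(Ld^s)$. This paper lowers it to $O(Ld^{s-1})$ for every $s\ge2$, which is optimal. In particular, all pairs cost asymptotically no more than Linear TreeShap spends on single features. The tool is one polynomial per decision rule, whose values are the rule's Shapley values and whose divided differences are its interactions. A second exact algorithm is provably stable in floating point. It has the same running time, apart from a factor $\log d$ when $s=2$.

## 1 Introduction

Tree models are routinely explained with Shapley values, which TreeShap [2] made practical. A tree predicts through conjunctions of tests, so users also ask for Shapley interactions [4], which score sets of features. The fastest exact method integrates a polynomial each time it updates a score.

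Linear TreeShap, by Yu, Xu, Bifet and Read [1], obtains Shapley values from summary polynomials $G$ and a functional $\psi$. Its main formula contains terms $\psi(\lfloor G/(y+p)\rfloor)$ in which $y+p$ does not divide $G$. The proof there only needs the unwanted parts of these terms to cancel. We ask what such a term is *as a function of the divisor*.

After a change of variable, it is a polynomial that encodes the whole explanation of a decision rule, at every order. Its values at all relevant points can be carried from a node to a child at constant cost per point. No integration is then needed for an individual score. This gives:

- all interactions of order $s\ge2$ in $O(Ld^{s-1})$ time (Theorem 2.5);
- the separate Shapley vectors of all $L$ rules in $O(Ld)$ time (Corollary 2.6);
- an exact variant whose rounding error is polynomial in the depth (Theorem 2.8);
- a matching lower bound, and a reduction from clique counting for trees with few features (Section 3).

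### 1.1 Contrast with previous results

Let $N$ be the number of features, $L$ the number of leaves, $D$ the depth, and $d\le D$ the largest number of distinct features on a path. Unused features are dropped, so $d\le N<L$. Table 1 gives the cost for one tree and one instance. Ensembles are handled by summing over trees.

| Algorithm | Pairs | Fixed order $s\ge3$ |
|---|---|---|
| TreeShap [2] | $O(LD^2N)$ | – |
| GPUTreeShap [5] | $O(LD^3)$ | – |
| TreeSHAP-IQ [6] | $O(LDN)$ | $O(LDN^{s-1})$ |
| ReTRY [8] | $O(LD+Ld^3)$ | $O(LD+Ld^{s+1})$ |
| Quadrature-TreeSHAP [7] | $O(Ld^2)$ | $O(Ld^s)$ |
| **Quotient TreeShap** | $O(Ld)$ | $O(Ld^{s-1})$ |
| **Stable variant** | $O(Ld\log d)$ | $O(Ld^{s-1})$ |
| **Lower bound** | $\Omega(Ld)$ | $\Omega(Ld^{s-1})$ |

**Table 1.** Worst-case time for exact path-dependent interactions.

Quadrature-TreeSHAP reaches $O(Ld^{s-1})$ by fixing eight quadrature nodes. This gives up exactness, and Guha [9] shows that the fixed rule can reverse the sign of an attribution. For $s=1$, the bound $O(LD)$ is due to Karczmarz et al. [3] and to [1]. We claim no improvement for that case.

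Several ingredients are borrowed. Telescoping over repeated features comes from [1] and was extended to interactions in [6, 7]. Gauss quadrature is used in [7, 10] to avoid the instability of [1]. Wei and Wei [11] write the difference of two Shapley values of a product game as an integral with both factors removed. They do not treat interactions, but their identity amounts to Lemma 2.2 for two distinct points. The operator of Definition 2.1 is the one that produces numerator polynomials in the theory of orthogonal polynomials [12].

## 2 Methodology

### 2.1 Notation & Background

We use the model of [1]. A decision tree $T_f$ is a rooted full binary tree over a feature set $M$, with $|M|=N$. Each decision node tests one feature, which labels both of its outgoing edges. The instance $x$ is fixed and satisfies exactly one of these two edges. An edge $e$ has head $h(e)$ and weight $w_e\in(0,1)$, and sibling weights sum to $1$. A leaf $v$ has value $\mathcal V_v$, root path $P_v$, and set of path labels $F(v)$.

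Let $e^\uparrow$ be the nearest edge above $e$ with the same label, or $\bot$ if there is none. Define multipliers by $p_\bot=1$ and

$$p_e=\begin{cases}p_{e^\uparrow}/w_e&\text{if $x$ satisfies $e$,}\\0&\text{otherwise.}\end{cases}$$

Every edge has $p_e=0$ or $p_e>1$. Let $q_{i,v}=p_e$ for the last edge $e$ of $P_v$ with label $i$, and $q_{i,v}=1$ if $i\notin F(v)$. The prediction with active set $T\subseteq M$ is a sum over decision rules:

$$f_T=\sum_vR^v_T,\qquad R^v_T=R^v_\emptyset\prod_{j\in T}q_{j,v},\qquad R^v_\emptyset=\mathcal V_v\prod_{e\in P_v}w_e .$$

Equivalently, $f_T$ is the expected leaf value of a walk that follows $x$ at features in $T$ and follows the weights elsewhere.

The *Shapley interaction* [4] of a set $S$ of size $s\ge1$ is

$$I(f,S)=\sum_{T\subseteq M\setminus S}\frac{|T|!\,(N-s-|T|)!}{(N-s+1)!}\sum_{U\subseteq S}(-1)^{s-|U|}f_{T\cup U}.$$

For $S=\{i\}$ this is the Shapley value $\phi(f,i)$. By linearity, $I(f,S)=\sum_vI(R^v,S)$.

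For a rule, the inner sum equals $R^v_T\prod_{j\in S}(q_{j,v}-1)$. The outer weight equals $\int_0^1t^{|T|}(1-t)^{N-s-|T|}dt$. Summing over $T$ gives the known formula [7]

$$I(R^v,S)=\int_0^1H_v(t)\prod_{j\in S}\frac{q_{j,v}-1}{1-t+q_{j,v}t}\,dt,\qquad H_v(t)=R^v_\emptyset\prod_{j\in F(v)}(1-t+q_{j,v}t).\tag{1}$$

This vanishes unless $S\subseteq F(v)$. In terms of the summary polynomial $G_v$ of [1], we have $H_v(t)=t^{|F(v)|}G_v((1-t)/t)$. The same substitution turns $\psi$ into the functional $\mu(A)=\int_0^1A(t)\,dt$.

> **The Tree Shapley Interaction Problem**
>
> **Input:** A tree $T_f$, an instance $x$, and an order $s\le d$.
>
> **Output:** $I(f,S)$ for every set $S$ of size $s$ contained in some $F(v)$.

As in the works of Table 1, arithmetic operations and comparisons have unit cost.

### 2.2 Quotient polynomials and their properties

Write $\lfloor A/B\rfloor$ for the quotient in polynomial division. For a multiset $Z$ of $s$ real points, let $\pi_Z(t)=\prod_{z\in Z}(t-z)$. Let $h_k(Z)$ be the sum of all monomials of degree $k$ in these points, with $h_k=0$ for $k<0$.

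The *divided difference* $A[Z]$ is linear in the polynomial $A$, and equals $h_{n-s+1}(Z)$ on the monomial of degree $n$. We use two standard identities [13]:

$$(\alpha-\beta)\,A[Z,\alpha,\beta]=A[Z,\alpha]-A[Z,\beta],\qquad A[\underbrace{\alpha,\dots,\alpha}_{k+1}]=\frac{A^{(k)}(\alpha)}{k!}.\tag{2}$$

**Definition 2.1.** The *quotient polynomial* of $A\in\mathbb R[t]$ is

$$Q_A(z)=\mu\left(\left\lfloor\frac{A}{t-z}\right\rfloor\right)=\int_0^1\frac{A(t)-A(z)}{t-z}\,dt .$$

**Proposition 2.1.** *The map $A\mapsto Q_A$ is linear and has the following properties.*

- *Division: $Q_A[Z]=\mu(\lfloor A/\pi_Z\rfloor)$ for every nonempty multiset $Z$.*
- *Multiplication: $Q_{(t-\alpha)A}(z)=(z-\alpha)Q_A(z)+\mu(A)$.*

*Proof.* Linearity is clear, so for division it suffices to take $A=t^n$. The expansion $1/\pi_Z=\sum_{j\ge0}h_j(Z)t^{-s-j}$ gives

$$\lfloor t^n/\pi_Z\rfloor=\sum_{k\ge0}h_{n-s-k}(Z)\,t^k .$$

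The case $s=1$ shows that $Q_A(z)=\sum_{k<n}\mu(t^k)z^{n-1-k}$. Hence $Q_A[Z]=\sum_k\mu(t^k)h_{n-s-k}(Z)$, as claimed.

For multiplication, apply $\mu$ to

$$\frac{(t-\alpha)A(t)-(z-\alpha)A(z)}{t-z}=A(t)+(z-\alpha)\frac{A(t)-A(z)}{t-z}.\qquad\square$$

### 2.3 Shapley polynomials and their relation to interactions

The *point* of a multiplier $p\ne1$ is $1/(1-p)$. For $j\in F(v)$, let $z_{j,v}$ be the point of $q_{j,v}$. For $S\subseteq F(v)$, let $z_{S,v}$ be the multiset $\{z_{j,v}:j\in S\}$.

**Definition 2.2.** The *Shapley polynomial* of the rule $R^v$ is $Q_{H_v}$.

**Lemma 2.2.** *For every nonempty $S\subseteq F(v)$,*

$$I(R^v,S)=Q_{H_v}[z_{S,v}].$$

*In particular, $\phi(R^v,i)=Q_{H_v}(z_{i,v})$ for $i\in F(v)$.*

*Proof.* We have $1-t+q_{j,v}t=(q_{j,v}-1)(t-z_{j,v})$. So the integrand in (1) is $H_v/\pi_{z_{S,v}}$, and this division leaves no remainder. Apply the division property. $\square$

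For example, take rule $C$ of the rain tree in [1]. Its value is $0.4$, and $x$ satisfies its three edges, of weights $0.5$, $0.4$ and $0.7$. The points are $-1$, $-2/3$ and $-7/3$, and the Shapley polynomial is

$$0.036z^2+0.162z+0.248 .$$

Its values at the points are the Shapley values $0.122$, $0.156$ and $0.066$. The slope $0.102$ between the first two points is the interaction of the first two features. The leading coefficient is the interaction of all three.

### 2.4 Computations

Applying Lemma 2.2 to each rule separately still costs $L\binom ds$. To share work, we add Shapley polynomials before taking divided differences.

Traverse the tree depth first, keeping a set of *live entries* $(i,p)$, each a feature with a multiplier. For an edge $e$ with label $i$:

- on the way down, delete $(i,p_{e^\uparrow})$ if $e^\uparrow\ne\bot$, then insert $(i,p_e)$;
- on the way up, delete $(i,p_e)$, then insert $(i,p_{e^\uparrow})$ if $e^\uparrow\ne\bot$.

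Each insertion or deletion is an *event*, and there are fewer than $8L$ events. Live entries have distinct features, and there are at most $d$ of them. None is live at the start or at the end. At a leaf $v$ they are the pairs $(j,q_{j,v})$ with $j\in F(v)$.

An event $a$ has a feature $i_a$, a multiplier $p_a$, and a sign $\sigma_a$, which is $+1$ for an insertion and $-1$ for a deletion. Let $F_a$ be the set of features live just after $a$ if it is an insertion, and just before $a$ if it is a deletion. For $S\subseteq F_a$, let $z_{S,a}$ be the points of $S$ at that moment. Let $W_a$ be the sum of $H_v$ over the leaves visited before $a$.

**Theorem 2.3 (Main).** *For every nonempty $S\subseteq M$,*

$$I(f,S)=-\sum_{a:\ i_a\in S\subseteq F_a}\sigma_a\,Q_{W_a}[z_{S,a}].$$

*Proof.* The moments at which all features of $S$ are live form disjoint maximal intervals. Each begins with an insertion $a$ and ends with a deletion $b$, where $i_a,i_b\in S$. These endpoints are exactly the events in the sum.

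No event strictly between $a$ and $b$ has its feature in $S$. So the points of $S$ form one multiset $Z=z_{S,a}=z_{S,b}$ throughout the interval. By linearity and Lemma 2.2,

$$Q_{W_b}[Z]-Q_{W_a}[Z]=\sum_{v\text{ visited between }a\text{ and }b}I(R^v,S).$$

A leaf visited outside all these intervals has $S\not\subseteq F(v)$ and contributes zero. $\square$

The running sum $W_a$ is generally not divisible by the live factors. This is why $Q$ must be defined for every divisor.

Evaluating $Q_{W_a}$ afresh at all live points, one by one, would cost $d^2$ per event. We maintain the values instead. Points can coincide, since every zero multiplier has the point $1$, so we also keep some derivatives.

The *jet* of a polynomial at a multiset $Z$ lists, for each distinct $\beta\in Z$ of multiplicity $m$, the Taylor coefficients of orders $0,\dots,m-1$ at $\beta$. It consists of $|Z|$ numbers. By (2), it determines the divided difference at every nonempty submultiset of $Z$.

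**Lemma 2.4.** *Let $C=\pi_Z$ and $C'=(t-\alpha)C$. Suppose we have the coefficients of $C$ and $Q_C$, and the jet of $Q_C$ at $Z$. Then the same data for $C'$ and the multiset $Z\cup\{\alpha\}$ can be computed in $O(|Z|+1)$ operations. The reverse computation has the same cost.*

*Proof.* Passing between $C$ and $C'$ takes linear time, and so does computing $\gamma=\mu(C)$. The relation $Q_{C'}=(z-\alpha)Q_C+\gamma$ then gives either coefficient vector from the other.

Let $c_k$ and $c'_k$ be the Taylor coefficients of $Q_C$ and $Q_{C'}$ at a point $\beta$, and put $c_{-1}=\gamma$. The same relation gives

$$c'_k=(\beta-\alpha)c_k+c_{k-1}\qquad(k\ge0).$$

If $\beta\ne\alpha$, this converts the first $m$ coefficients in either direction, in increasing order of $k$. If $\beta=\alpha$ has multiplicity $m\ge0$ in $Z$, it says that $(c'_0,\dots,c'_m)=(\gamma,c_0,\dots,c_{m-1})$. Each jet entry therefore costs $O(1)$. $\square$

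### 2.5 Quotient TreeShap and complexity analysis

Let $Z$ be the multiset of live points, $C=\pi_Z$, and $W$ the sum of $H_v$ over the leaves visited so far. The *state* consists of:

- the coefficients of $C$, $Q_C$ and $Q_W$;
- the jets of $Q_C$ and $Q_W$ at $Z$;
- the product $\kappa$ of $p-1$ over the live entries.

At a leaf $v$ we have $H_v=R^v_\emptyset\,\kappa\,C$.

```
QuotientTreeShap(x, T_f, s):
    C ← 1;  κ ← 1;  Q_C ← 0;  Q_W ← 0;  I ← 0
    Visit(root);  return I

Visit(v):
    if v is a leaf:
        Q_W ← Q_W + R^v_∅ · κ · Q_C       (coefficients and jet)
    for each edge e leaving v, with label i:
        if e↑ ≠ ⊥: Delete(i, p_{e↑})
        Insert(i, p_e);  Visit(h(e));  Delete(i, p_e)
        if e↑ ≠ ⊥: Insert(i, p_{e↑})

Insert(i, p):  add the entry;  update the state;  Report(i, −1)
Delete(i, p):  Report(i, +1);  remove the entry;  update the state

Report(i, sign):
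    for each set S of live features with i ∈ S and |S| ≤ s:
        I[S] ← I[S] + sign · Q_W[points of S]
```

**Algorithm 1.** Quotient TreeShap.

**Theorem 2.5.** *For $2\le s\le d$, Algorithm 1 computes all interactions of orders $1,\dots,s$ with*

$$O\Big(L\sum_{k=0}^{s-1}\binom dk\Big)$$

*arithmetic operations, where the constant is absolute. For fixed $s$, it runs in $O(Ld^{s-1})$ time and needs $O(D)$ words besides the input and the output table.*

*Proof.* Correctness is Theorem 2.3.

At an event, $O(d)$ comparisons locate the point among the live points. Lemma 2.4 updates the data of $C$ and $Q_C$, and $\kappa$ changes by one factor. The polynomial $Q_W$ does not change. Its jet loses one entry at a deletion and gains one at an insertion. If $Q_W=\sum_n\omega_nz^n$, the new entry at a point $\alpha$ of previous multiplicity $m$ is

$$\sum_{n\ge m}\binom nm\omega_n\alpha^{n-m}.$$

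This costs $O(d)$ when the powers and binomials are updated term by term. A leaf costs $O(d)$ as well, because jets are linear. Maintaining the state thus takes $O(Ld)$ operations.

In `Report`, compute the divided differences of $Q_W$ for all nonempty live sets of size at most $s-1$, by increasing size. Then compute them for the sets of size $s$ that contain $i$. If all points of a set coincide, its value is in the jet. Otherwise (2) gives it from two smaller sets in three operations. There are at most $2\sum_{k<s}\binom dk$ sets. This sum exceeds $d$ when $s\ge2$, which proves the operation count.

For fixed $s$, each divided difference can instead be computed directly from the jet in constant time and space. The table `I` is a lazily initialized array with constant-time access. The state takes $O(d)$ words and the recursion stack takes $O(D)$. $\square$

**Corollary 2.6.** *All values $\phi(R^v,i)$, for leaves $v$ and features $i\in F(v)$, can be computed in $O(Ld)$ time.*

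*Proof.* At the leaf $v$, we have $\phi(R^v,i)=R^v_\emptyset\,\kappa\,Q_C(z_{i,v})$, and the last factor is in the jet. $\square$

The leafwise methods of [2, 9] spend quadratic time per rule on this table. Linear TreeShap returns only its sum over rules.

**Remark.** Proposition 2.1 uses only the linearity of $\mu$. A cardinal interaction index has the form $\sum_{U\supseteq S}\theta_{|S|,|U\setminus S|}\,m(U)$, where $m$ is the Möbius transform of the game [8]. A rule has $m(U)=R^v_\emptyset\prod_{j\in U}(q_{j,v}-1)$. So (1) holds for this index at order $s$ when the integral is replaced by the functional $t^k\mapsto\theta_{s,k}$. With one pass per order, Theorem 2.5 therefore also covers the Banzhaf, Shapley–Taylor and faithful Shapley indices.

### 2.6 A stable variant and error analysis

Algorithm 1 uses only rational operations, but it divides by differences of points. These can be tiny, so we make no floating-point claim for it. We now give an algorithm that works with nonnegative numbers until its last step. In this section $s\ge2$ is fixed, and constants may depend on it. By treating the positive and negative parts of the leaf values separately, we may assume $\mathcal V_v\ge0$.

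Let $\nu$ be the $d$-node Gauss–Legendre rule on $[0,1]$, which is precomputed. Its weights are positive and sum to $1$, and it is exact up to degree $2d-1$. By Bruns' inequalities [12, §6.21], its nodes are $\sin^2(\vartheta/2)$ with $\frac{\pi}{2d+1}<\vartheta<\pi-\frac{\pi}{2d+1}$. Hence every node satisfies

$$t(1-t)\ge(2d+1)^{-2}.\tag{3}$$

Attach each leaf $v$ to the event $b$ just before its visit, and set $c_b=R^v_\emptyset$. Cut the event sequence into $O(L/d)$ *pieces* of at most $d$ events. Prefix each piece with insertions of the entries live at its start. Pad it with unlabeled insertions of multiplier $1$ to length $n$, the least power of two with $n\ge2d$. Events with no attached leaf, including all added ones, have $c_b=0$.

Put $g_a=1-t+p_at$. Within a piece, each deletion cancels an earlier insertion. So if $v$ is attached to position $b$, then

$$H_v=c_b\prod_{a\le b}g_a^{\sigma_a},\qquad \frac{q_{i,v}-1}{1-t+q_{i,v}t}=\sum_{a\le b,\ i_a=i}\frac{\sigma_a(p_a-1)}{g_a}.$$

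The integrand of (1) is a polynomial of degree at most $d$, so $\nu$ integrates it exactly. Substituting and expanding gives

$$I(f,S)=\sum_{\text{pieces}}\ \sum_TJ(T)\prod_{a\in T}\sigma_a(p_a-1),\qquad J(T)=\sum_{b\ge\max T}c_b\,\nu\!\left(\frac{\prod_{a\le b}g_a^{\sigma_a}}{\prod_{a\in T}g_a}\right).\tag{4}$$

Here $T$ ranges over the sets of $s$ positions of the piece that carry each label of $S$ once.

Evaluating each $J(T)$ by quadrature would cost a factor $d$ too much. Instead, we pass functionals down a tree of products. For a single product and a single omitted factor, this is the transposed product tree [14], which Guha [9] applies to one rule.

**Lemma 2.7.** *All $\binom ns$ numbers $J(T)$ of a piece can be computed by adding, multiplying and dividing nonnegative numbers. This takes $O(n^2\log n)$ operations for $s=2$, and $O(n^s)$ for $s\ge3$.*

*Proof.* Define

$$U_a=\begin{pmatrix}g_a^{2+\sigma_a}&c_ag_a^{2+\sigma_a}\\0&g_a^2\end{pmatrix},\qquad K_a=\begin{pmatrix}g_a^{1+\sigma_a}&c_ag_a^{1+\sigma_a}\\0&0\end{pmatrix}.$$

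Regard $t$ and $\bar t=1-t$ as two variables, so that $g_a=\bar t+p_at$. Multiply the entries by powers of $t+\bar t=1$ to make them cubic forms. This is the degree scaling of [1], and it leaves all coefficients nonnegative. On forms of degree $3n$, define

$$\lambda(A)=\nu\Big(A\Big/\prod_{a=1}^ng_a^2\Big).$$

We store a functional by its values on monomials. Those of $\lambda$ cost $O(n^2)$.

Acting on a row vector $(\rho,\tau)$, the matrix $U_a/g_a^2$ multiplies $\rho$ by $g_a^{\sigma_a}$ and then adds $c_a\rho$ to $\tau$. The matrix $K_a/g_a^2$ multiplies $\rho$ by $g_a^{\sigma_a-1}$ and then resets $\tau$ to $c_a\rho$. Starting from $(1,0)$, we obtain

$$J(T)=\lambda\big((E_1\cdots E_n)_{12}\big),\qquad E_a=\begin{cases}K_a&a\in T,\\U_a&a\notin T.\end{cases}$$

Compute the ordered product $U_B=\prod_{a\in B}U_a$ for every dyadic block $B$ of positions. Schoolbook multiplication does this in $O(n^2)$ operations.

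A *configuration of scale $m$* is a list $B_1<\dots<B_k$ of dyadic blocks of length $m$, where $1\le k\le s$. In the product of the $U_B$ over all blocks of length $m$, replace each $U_{B_j}$ by a variable $2\times2$ matrix $X_j$ of forms of degree $3m$. Let $\Lambda(X_1,\dots,X_k)$ be $\lambda$ of the $(1,2)$ entry of the result. For each configuration we compute a representation

$$\Lambda(X_1,\dots,X_k)=\sum_\xi\lambda_\xi\big((X_1)_{\xi_1}\cdots(X_k)_{\xi_k}\big).\tag{5}$$

Here $\xi$ runs over the $4^k$ ways to choose one entry of each matrix, and each $\lambda_\xi$ is a functional on forms of degree $3km$. At scale $n$, one of these functionals is $\lambda$ and the others are zero.

The parents of the blocks of a configuration of scale $m/2$ form a configuration of scale $m$. The function $\Lambda$ of the former arises from that of the latter by substituting $YY'$, $YU_B$ or $U_BY$ for each $X_j$, according to which halves of $B_j$ are kept. Here $Y$ and $Y'$ are new variable matrices.

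Expand the entries of these products in (5). Each term contains one entry of every new variable matrix, times a known form $A_0$. That form is a product of at most $s$ entries of matrices $U_B$. So each new functional is a sum of $O(1)$ functionals $A\mapsto\lambda_\xi(A_0A)$. Its monomial values take $O(m^2)$ additions and multiplications of nonnegative numbers.

At scale $1$, substituting the matrices $K_a$ into (5) gives each $J(T)$ in constant time. There are at most $(n/m)^s$ configurations of scale $m$, so the total cost is

$$O\Big(\sum_{m=1,2,4,\dots,n}(n/m)^sm^2\Big).$$

This is the stated bound. $\square$

For the error analysis we use the standard model [15]. Every operation has relative error at most $\eta$, and there is no overflow or underflow. The edge weights, leaf values, quadrature weights, and the numbers $t$ and $1-t$ at each quadrature node are supplied with relative error at most $\eta$.

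**Theorem 2.8.** *Formula (4) and Lemma 2.7 compute all interactions of order $s$ exactly, in $O(Ld\log d)$ time for $s=2$ and $O(Ld^{s-1})$ time for $s\ge3$. There is a constant $\Gamma_s$ such that, if $\eta\le1/(\Gamma_sdD)$, the floating-point outputs satisfy*

$$\sum_{|S|=s}\big|\widehat I(f,S)-I(f,S)\big|\le\Gamma_s\,D\,d^{3s+1}\,\eta\,\max_v|\mathcal V_v| .$$

*Proof.* Apply Lemma 2.7 to the $O(L/d)$ pieces, noting that $n<4d$. Group the terms of (4) by $S$ with a radix sort, and add each group by pairwise summation. This gives the running time.

Say that a computed nonnegative number has *index* $k$ if it equals the true number times a factor in $[(1-\eta)^k,(1-\eta)^{-k}]$. Adding numbers of indices $k$ and $k'$ gives index $\max(k,k')+1$. Multiplying or dividing them gives index $k+k'+1$.

The numbers $p_a$ and $c_a$ have index $O(D)$, so the monomial values of $\lambda$ have index $O(nD)$. For blocks of length $m$, the coefficients of $U_B$ have index $k(m)\le2k(m/2)+O(m)$. Thus $k(m)=O(mD+m\log m)=O(mD)$. The step from scale $m$ to scale $m/2$ raises the index of the functionals by $O(mD)$. Summing over scales, each $J(T)$ has index $O(dD)$.

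The factor $p_a-1$ is computed with absolute error $O(D\eta)(1+p_a)$. Pairwise summation has depth $O(\log L)=O(D)$. So the total error is $O(dD\eta)$ times

$$\sum_{\text{pieces}}\ \sum_{|T|=s}J(T)\prod_{a\in T}(1+p_a).\tag{6}$$

At each quadrature node, (3) gives

$$\frac{1+p_a}{g_a}\le\frac1{1-t}+\frac1t\le(2d+1)^2 .$$

Each term of (6) is therefore at most $(2d+1)^{2s}\sum_v\nu(H_v)$, summed over the leaves of its piece. Hence (6) is at most $n^s(2d+1)^{2s}\,\nu(\sum_vH_v)$, now summed over all leaves.

Finally, $\sum_vH_v(t)$ is the expected prediction when each feature is active independently with probability $t$. It is thus at most $\max_v\mathcal V_v$, and the bound follows. $\square$

The bound does not depend on the number of leaves, on how small the weights are, or on how close the points are. Relative to the largest leaf value, only $O(\log D)$ bits are lost.

## 3 Lower bounds

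The first bound is unconditional and covers every feasible number of leaves for a given depth.

**Theorem 3.1.** *Fix $s\ge2$. For all $d\ge2s$ and $d<L\le2^d$, some tree of depth $d$ with at most $L$ leaves has $\Omega(Ld^{s-1})$ nonzero interactions of order $s$. Any algorithm that lists them needs $\Omega(Ld^{s-1})$ time.*

*Proof.* For $0\le k<d$, take a complete tree of depth $k$ and replace each leaf by a chain of $d-k$ decision nodes. The result has $\ell_k=2^k(d-k+1)$ leaves. Since $\ell_0=d+1$, $\ell_{d-1}=2^d$ and $\ell_{k+1}\le2\ell_k$, we can choose $k$ with $L/2\le\ell_k\le L$. Give every decision node its own feature, and fix any weights and instance.

The number of decision nodes per level is nondecreasing. So at least half of the decision nodes have $\lfloor d/2\rfloor$ or more proper ancestors. Choosing such a node and $s-1$ of its proper ancestors gives $\Omega(Ld^{s-1})$ distinct sets $S$.

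By (1), each $I(f,S)$ is a linear form in the leaf values. The coefficient of $\mathcal V_v$ is nonzero when $S\subseteq F(v)$, since its integrand has no zero in $(0,1)$. Choose leaf values outside the finitely many hyperplanes on which these forms vanish. $\square$

With few features the output is smaller, and this argument no longer applies. A different obstacle takes its place.

**Theorem 3.2.** *Fix $s\ge2$ and $0<\varepsilon\le1$. Suppose the interactions of order $s$ can be computed in $O(Ld^{s-1-\varepsilon}+N^s)$ time. Then the $(s+1)$-cliques of an $n$-vertex graph can be counted in $O(n^{s+1-\varepsilon})$ time. If $s=2$, two $n\times n$ zero-one matrices can also be multiplied in $O(n^{3-\varepsilon})$ time.*

*Proof.* Let $A$ be an $n\times n$ zero-one matrix whose row $k$ has $r_k$ ones. Use features $0,1,\dots,n$ and give every edge weight $1/2$. Start with a balanced tree of threshold tests on feature $0$ that has $n$ leaves. Replace its $k$th leaf by a chain testing the features $i$ with $A_{ki}=1$. Let $x$ satisfy the edges along each chain, and give the side leaves value $0$. Let $v_k$ be the final leaf of chain $k$.

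Take $S\subseteq\{1,\dots,n\}$ of size $s$. By (1), $I(R^{v_k},S)$ is zero unless $A_{ki}=1$ for all $i\in S$. In that case it equals

$$\mathcal V_{v_k}\,2^{-|P_{v_k}|}\int_0^1(1-t+q_{0,v_k}t)(1+t)^{r_k-s}\,dt .$$

The integral is positive, independent of $S$, and computable in $O(n)$ operations. Choose $\mathcal V_{v_k}$ to make this expression $1$, or set $\mathcal V_{v_k}=0$ if $r_k<s$. Then

$$I(f,S)=\sum_{k=1}^n\prod_{i\in S}A_{ki}.$$

The tree has $L=O(n^2)$ and $d\le N\le n+1$, so all these sums are obtained in $O(n^{s+1-\varepsilon})$ time.

If $A$ is an adjacency matrix, $I(f,S)$ counts the common neighbors of $S$. Summing over the $s$-cliques $S$ counts each $(s+1)$-clique $s+1$ times. For $s=2$, the sums are the off-diagonal entries of $A^\top A$. Taking $A=\begin{pmatrix}X^\top&Y\\0&0\end{pmatrix}$ yields the product $XY$. $\square$

Such savings for cliques are known through fast matrix multiplication [16], and are conjectured to be impossible for combinatorial algorithms [17]. So even when the output is small, a polynomial improvement on Theorem 2.5 appears to need such methods.

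The results here are theoretical, and no timings are reported. It remains open whether the factor $\log d$ for pairs can be removed from the stable algorithm.

## References

[1] P. Yu, C. Xu, A. Bifet, J. Read. Linear TreeShap. NeurIPS, 2022. arXiv:2209.08192.

[2] S. Lundberg et al. From local explanations to global understanding with explainable AI for trees. *Nature Machine Intelligence* 2, 2020.

[3] A. Karczmarz, A. Mukherjee, P. Sankowski, P. Wygocki. Improved feature importance computations for tree models: Shapley vs. Banzhaf. arXiv:2108.04126.

[4] M. Grabisch, M. Roubens. An axiomatic approach to the concept of interaction among players in cooperative games. *International Journal of Game Theory* 28, 1999.

[5] R. Mitchell, E. Frank, G. Holmes. GPUTreeShap: massively parallel exact calculation of SHAP scores for tree ensembles. *PeerJ Computer Science* 8, 2022.

[6] M. Muschalik, F. Fumagalli, B. Hammer, E. Hüllermeier. Beyond TreeSHAP: efficient computation of any-order Shapley interactions for tree ensembles. AAAI, 2024.

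[7] R. Wettenstein, R. Mitchell, P. Yu. Quadrature-TreeSHAP: depth-independent TreeSHAP and Shapley interactions. arXiv:2605.04497.

[8] U. Kim, W. Kang, S. Choi, S. Lee. ReTRY: reusable tree representations yielding explanations across interaction orders and indices. arXiv:2612.16101.

[9] S. Guha. Who explains the explanations? Correctness, memory, shape and streams. arXiv:2612.15941.

[10] W. Li, Y. Yu, B. K. H. Low. TreeGrad-Ranker: feature ranking via $O(L)$-time gradients for decision trees. ICLR, 2026.

[11] J. D. Wei, G. Wei. An anchor-and-propagate scheme for certified $O(n^2)$ computation of Shapley vectors in cooperative product games. arXiv:2510.07572.

[12] G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.

[13] C. de Boor. Divided differences. *Surveys in Approximation Theory* 1, 2005.

[14] A. Bostan, G. Lecerf, É. Schost. Tellegen's principle into practice. ISSAC, 2003.

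[15] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.

[16] J. Nešetřil, S. Poljak. On the complexity of the subgraph problem. *Commentationes Mathematicae Universitatis Carolinae* 26, 1985.

[17] A. Abboud, A. Backurs, V. Vassilevska Williams. If the current clique algorithms are optimal, so is Valiant's parser. FOCS, 2015.
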